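# An Asymptotically Sharp Limit on the Practical Voltage Regulation of an Auxiliary Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the averaged model of a supercapacitor connected to a constant-current port through a two-stage boost–buck converter, with duty cycles in $[u_m,u_M]$. Morales, Cisneros, Ortega and Sanchez-Squella asked for exact regulation of the port voltage and an arbitrarily small ultimate error $m$ in the link voltage, without requiring the state to converge. We show that, for interior set points, this is possible only when an equilibrium already meets both set points. For a fixed $m>0$, however, oscillations can absorb far more power than any equilibrium. We prove an explicit bound on this power, valid for every controller when the supercapacitor is large enough. We also construct globally convergent controllers that are asymptotically optimal for small error and leakage. When the injected power $P$ tends to zero and the leakage tends to zero faster, the least achievable error is asymptotic to
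$$
\frac{3L_1}{4R_1C_1x_2^\star}\,\frac{\sqrt{u_M}+\sqrt{u_m}}{\sqrt{u_M}-\sqrt{u_m}}\;P ,
$$
where $L_1,R_1$ describe the boost inductor, $C_1$ is the link capacitance and $x_2^\star$ is the link set point. In this limit, every asymptotically optimal controller holds the supercapacitor near the voltage $\sqrt{u_mu_M}\,x_2^\star$.

## 1 Introduction

Supercapacitors behind bidirectional DC-DC converters absorb the power returned by regenerative loads. For a two-stage converter of this kind, Morales et al. [1] formulated an unusual control task. The port voltage must converge, the link voltage must ultimately lie within a distance $m$ of its reference, and the other states need only stay bounded. They proposed a controller and stated an ultimate bound that decreases with one of its gains.

This raises the question of how small $m$ can be for any controller, and of how much is gained by allowing the state not to converge. The interesting case is sustained charging. A bounded solution must dissipate all the power it receives, and at an equilibrium only the small leakage currents are available for this. An alternating current in the boost inductor dissipates much more, but it moves energy in and out of the link capacitor. We quantify this trade-off.

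Creating losses on purpose is an established braking method in AC drives [2], and it is classical that periodic operation can outperform steady states [3]. Limits on energy conversion in port-Hamiltonian systems are studied in [4] and, through optimal cycles, in [5]. Feasibility of control from a lossy storage is studied in [6]. To our knowledge, no earlier work bounds the regulation error that this converter needs in order to absorb a given power indefinitely.

The difficulty is that the power balance gives no upper bound, because the losses grow with the current. Our main tool is an inequality for the net charge that can leave the supercapacitor while the link energy stays in a band. Its model is the Landau–Kolmogorov theory, in the asymmetric form of Hörmander [7] and the integral form of Ligun [8]. Here the slope limits depend on the current, the constraint is on an energy rather than on a primitive of the current, and the storage voltage is free to drift. To track the periodic solutions that we construct, we use the passivity-based method of [9,10].

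Section 2 gives the model and the objective, and Section 3 reduces the problem to single trajectories. Section 4 contains the charge inequality and the periodic construction. The main result is in Section 5. It is evaluated on the data of [1] in Section 6, and Section 7 concludes.

**Notation.** We write $f^\pm:=\max\{\pm f,0\}$ and $\operatorname{osc}f:=\sup f-\inf f$, and $\langle f\rangle$ is a time average. For $0<A<B$,
$$
\psi_{A,B}(y):=\frac{(y-A)(B-y)}{(B-A)\,y}\quad (A\le y\le B),\qquad \rho(A,B):=\frac{\sqrt B-\sqrt A}{\sqrt B+\sqrt A},
$$
and $\psi_{A,B}:=0$ outside $[A,B]$. The maximum of $\psi_{A,B}$ is $\rho(A,B)$, attained only at $\sqrt{AB}$.

## 2 System Model and Control Objective

The model of [1] is
$$
\begin{aligned}
L_1\dot x_1&=-R_1x_1+x_5-x_2u_1, & L_2\dot x_3&=-R_2x_3-x_4+x_2u_2,\\
C_1\dot x_2&=-Gx_2+x_1u_1-x_3u_2, & C_2\dot x_4&=x_3-I_L,\\
C_{sc}\dot x_5&=-G_{sc}x_5-x_1 .
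\end{aligned}\tag{1}
$$
Here $x_1,x_3$ are the inductor currents, and $x_2,x_4,x_5$ are the link, port and supercapacitor voltages. All circuit parameters are positive. As in [1], we impose the following.

**Assumption 1.** The current $I_L$ is constant. The inputs are measurable and take values in $[u_m,u_M]$, where $0<u_m<u_M\le1$.

**Control Problem.** Fix $x_2^\star,x_4^\star>0$ and $0\le m<x_2^\star$. A solution of (1) is *$m$-regulated* if it has the following properties.

- **O1** $x_4(t)\to x_4^\star$.
- **O2** $\limsup_{t\to\infty}|x_2(t)-x_2^\star|\le m$.
- **O3** $x$ is bounded and $\liminf_{t\to\infty}x_5(t)\ge0$.

The error $m$ is *achievable* if some controller makes the solutions from all initial conditions $m$-regulated. We seek the infimum $m^\star$ of the achievable errors, with $\inf\emptyset=\infty$.

We abbreviate $L:=L_1$, $R:=R_1$, $V:=x_2^\star$, and define
$$
V_o:=x_4^\star+R_2I_L,\qquad P:=-I_LV_o,\qquad g:=\frac{G_{sc}}{1+RG_{sc}},\qquad K:=\frac{4RC_1V}{3L},
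$$
$$
a:=V-m,\qquad b:=V+m,\qquad \alpha:=u_ma,\qquad \beta:=u_Mb,\qquad \Delta:=2C_1Vm .
$$
Thus $P$ is the power that the regulated port injects into the link, and $\Delta=\frac12C_1(b^2-a^2)$ is the allowed swing of the link energy. Our constructions require that the buck stage can produce $V_o$ throughout the band, that is,
$$
u_mb\le V_o\le u_Ma. \tag{2}
$$

The equilibria with $x_4=x_4^\star$ are given by
$$
x_1=-gu_1x_2,\quad x_3=I_L,\quad x_5=\frac{u_1x_2}{1+RG_{sc}},\quad u_2x_2=V_o,\quad P=(G+gu_1^2)x_2^2 .
$$
Under (2), one with $x_2\in[a,b]$ therefore exists exactly when
$$
P_-(m):=(G+gu_m^2)a^2\;\le\;P\;\le\;(G+gu_M^2)b^2=:P_+(m). \tag{3}
$$

**Remark 1.** In [1] the voltages are assumed positive at all times, which is stronger than the sign condition in O3. Our negative results concern single solutions, so they hold for every controller and initial condition in that setting. Our controllers use the circuit parameters and $I_L$, and we make no claim about the sign of the voltages during their transients.

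## 3 Two Reductions of the Control Problem

### 3.1 From regulated solutions to a third-order system

**Lemma 1.** Let $x$ be $m$-regulated and let $t_n\to\infty$. A subsequence of $x(\cdot+t_n)$ converges locally uniformly to a bounded solution of (1) on $\mathbb R$, called a *limit solution*. Along it $x_4\equiv x_4^\star$ and $x_2\in[a,b]$, and the signals $i:=x_1$, $e:=x_5$, $w:=u_1x_2\in[\alpha,\beta]$ and $W:=\frac12C_1x_2^2$ satisfy
$$
L\frac{di}{dt}=e-Ri-w,\qquad \dot W=wi+P-Gx_2^2,\qquad C_{sc}\dot e=-i-G_{sc}e. \tag{4}
$$
Moreover, the following hold for the original solution.

(i) $I_L<0$, $\;P\ge P_-(m)$, $\;\liminf x_1<0$ and $\liminf x_5\le\beta/(1+RG_{sc})$.

(ii) If $P>P_+(m)$, then $\limsup x_1>g\beta>0$.

**Proof.** The shifted states are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly, and the inputs converge weakly-$*$ to inputs with values in $[u_m,u_M]$. Since (1) is affine in $u$, the limit is a solution. It has $x_4\equiv x_4^\star$, hence $x_3\equiv I_L$ and $u_2x_2=V_o$. This gives (4) and $V_o>0$.

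Take averages of the limit solution along a sequence of horizons on which all the averages below converge. Boundedness and (4) give
$$
\langle e\rangle=\frac{\langle w\rangle}{1+RG_{sc}},\qquad \langle i\rangle=-g\langle w\rangle ,
$$
$$
P-G\langle x_2^2\rangle=-\langle wi\rangle=R\langle i^2\rangle+G_{sc}\langle e^2\rangle\ge g\langle w\rangle^2 , \tag{5}
$$
where the last step is Jensen's inequality. Claim (i) follows. The formula for $\langle i\rangle$ also gives
$$
-\langle wi\rangle=g\beta^2+\langle(\beta-w)(i-g\beta)\rangle .
$$
If $\limsup x_1\le g\beta$, the last average is nonpositive, so $P\le P_+(m)$. ∎

**Remark 2.** To absorb more power than the equilibria do, a controller must therefore keep *discharging* the supercapacitor into the link, at arbitrarily late times.

### 3.2 From one periodic solution to a global controller

The next lemma adapts the tracking argument of [9,10] to (1).

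**Lemma 2.** Let $(x^{\rm ref},u^{\rm ref})$ be a periodic or constant solution of (1), let $\tilde x:=x-x^{\rm ref}$, and let $\kappa\ge0$. Apply
$$
u=\operatorname{sat}(u^{\rm ref}-\kappa\zeta),\qquad \zeta:=\big(x_1^{\rm ref}\tilde x_2-x_2^{\rm ref}\tilde x_1,\;\;x_2^{\rm ref}\tilde x_3-x_3^{\rm ref}\tilde x_2\big),
$$
where sat is the projection onto $[u_m,u_M]^2$. Then $\tilde x(t)\to0$ for every $x(0)\in\mathbb R^5$.

**Proof.** For $H:=\frac12(L_1\tilde x_1^2+C_1\tilde x_2^2+L_2\tilde x_3^2+C_2\tilde x_4^2+C_{sc}\tilde x_5^2)$ we have
$$
\dot H=-R_1\tilde x_1^2-G\tilde x_2^2-R_2\tilde x_3^2-G_{sc}\tilde x_5^2+(u-u^{\rm ref})^\top\zeta ,
$$
and the last term is nonpositive. If $H$ is constant over a period, then $\tilde x_1,\tilde x_2,\tilde x_3,\tilde x_5$ vanish on it. Hence $u=u^{\rm ref}$, and the equation for $x_3$ gives $\tilde x_4=0$. The period map is thus continuous and strictly decreases $H$ away from $\tilde x=0$, which proves the claim. ∎

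## 4 Bounds on the Absorbed Power

### 4.1 A charge inequality for constant storage voltage

We first hold the supercapacitor voltage at a constant $e_0$, with a leakage current $\ell$. If the injected power is large enough, only a bounded net charge can leave the supercapacitor, however long we wait.

**Lemma 3.** Let $0<A<B$, let $D,I>0$ and let $e_0,\ell\ge0$. Suppose that Lipschitz functions $i,W$ on $[t_1,t_2]$ satisfy
$$
L\frac{di}{dt}=e_0-Ri-w,\qquad \dot W=wi+p,\qquad w(t)\in[A,B],\qquad \operatorname{osc}W\le D .
$$
Assume that
$$
LI^2\ge2D\,\psi_{A,B}(y)\quad\text{whenever }|y-e_0-R\ell|\le2RI, \tag{6}
$$
$$
p(t)\ge\max\{B\ell,\;e_0\ell+R\ell^2+\tfrac13RI^2\}. \tag{7}
$$
Then $\int_{t_1}^{t_2}(i+\ell)\,dt\le 2D/A$.

**Proof.** Define $n\ge j>0$ by $n-j=e_0/R+2\ell$ and $nj=I^2/3$, and let $h:=n+j$. Then $j<I<h$. Put
$$
k:=i+\ell,\quad \xi:=k+j,\quad y:=e_0-Ri,\quad E:=W+\tfrac12Li^2,\quad \pi(s):=Rs(h-s).
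$$
Direct substitution and (7) give
$$
\dot E=p+e_0i-Ri^2\ge\pi(\xi),\qquad R(h-\xi)=y+R(j+\ell)>y. \tag{8}
$$
A *lobe* is an interval with $\xi=0$ at both ends and $\xi\ne0$ inside. It is positive or negative according to the sign of $\xi$. The current is the same at both ends, so the increment $[E]$ over a lobe satisfies $|[E]|\le D$.

*Step 1: distribution of the current on a lobe.* For Borel $f\ge0$, the area formula [11] states that
$$
\int f|\dot\xi|\,dt=\int\sum_{t:\,\xi(t)=s}f(t)\,ds .
$$
It implies that almost every level is met finitely often, and only at times where $L\dot\xi=y-w\neq0$. Each such level in the interior of the range of the lobe is crossed in both directions. At an upward crossing $0<L\dot\xi\le y-A$, and at a downward crossing $0<-L\dot\xi\le B-y$. Hence $A<y<B$ at that level, and the time spent per unit of $\xi$ is at least
$$
\frac L{y-A}+\frac L{B-y}=\frac{L}{y\,\psi_{A,B}(y)}. \tag{9}
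$$
By continuity $y\ge A$ on the lobe, so $\xi<h$ by (8).

Equip the lobe with the measure $d\nu:=|\pi(\xi)|\,dt$, of total mass $M$, and let $J:=\max|\xi|$. By (8), $|\pi(\xi)|\ge|\xi|y$. When $|\xi|\le I$ we have $|y-e_0-R\ell|=R|k|\le2RI$, so (6) applies. Together with (9), this gives
$$
\nu\{|\xi|\le s\}\ge Ds^2/I^2\qquad(0\le s\le\min\{I,J\}).
$$
For $s\ge J$ the left side equals $M$. The increasing rearrangement $\xi^\#(r):=\inf\{s:\nu\{|\xi|\le s\}\ge r\}$ therefore satisfies
$$
\xi^\#(r)\le I\sqrt{r/D}\qquad(0<r<\min\{M,D\}). \tag{10}
$$

*Step 2: charge carried by a lobe.* The function
$$
\phi(s):=\frac{s-j}{\pi(s)}=\frac1{Rh}\Big(\frac n{h-s}-\frac js\Big)
$$
is increasing on $(0,h)$, and is positive and increasing on $(-\infty,0)$. Define
$$
\mu_\pm:=\frac1D\int_0^D\phi\big(\pm I\sqrt{r/D}\big)\,dr=\frac2{I^2}\int_0^Is\,\phi(\pm s)\,ds .
$$
Then $\mu_->0$. With $v:=I/n$ we have $h/n=1+v^2/3$, and so
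$$
\mu_+-\mu_-=\frac2{RI^2}\int_{-I}^I\frac{s-j}{h-s}\,ds=\frac{2n}{RI^2}\left[\ln\frac{3+3v+v^2}{3-3v+v^2}-2v\right].
$$
The bracket vanishes at $v=0$ and has derivative $-2v^4/(9-3v^2+v^4)\le0$. Therefore $\mu_+\le\mu_-$.

On a positive lobe, (8) gives $M\le[E]\le D$. By (10) and the monotonicity of $\phi$,
$$
\int k\,dt=\int_0^M\phi(\xi^\#)\,dr\le\int_0^M\phi\big(I\sqrt{r/D}\big)\,dr\le\mu_+M\le\mu_-[E]. \tag{11}
$$
On a negative lobe, (8) gives $-[E]\le M':=\min\{M,D\}$. Since $\phi(-s)$ is positive and decreasing in $s>0$,
$$
\int k\,dt=-\int_0^M\phi(-\xi^\#)\,dr\le-\int_0^{M'}\phi\big(-I\sqrt{r/D}\big)\,dr\le-\mu_-M'. \tag{12}
$$

*Step 3: summation.* Let $S:=W+\frac12L(\min\{i,-\ell\})^2$, which equals $E$ where $k\le0$. Almost everywhere on $\{k\ge0\}$, (7) gives $\dot S=wk+p-w\ell\ge Ak$. Almost everywhere on $\{0\le\xi<j\}$, (8) gives $\dot S\ge0>Ak$. Thus
$$
Ak\le\dot S\quad\text{almost everywhere on }\{\xi\ge0\}. \tag{13}
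$$
Put $\mu:=\min\{\mu_-,1/A\}$. By (11)–(13), every lobe satisfies $\int k\,dt\le\mu[E]$. On $\{\xi=0\}$ we also have $k<0\le\mu\dot E$ almost everywhere.

If $k<0$ throughout, there is nothing to prove. Otherwise we may assume $k(t_1),k(t_2)\ge0$, because removing end intervals on which $k<0$ increases the integral. Then $S(t_2)-S(t_1)\le D$. If $\xi$ has no zero, (13) finishes the proof.

If it has, let $\tau_1,\tau_2$ be its first and last zeros, so that $|S(\tau_2)-S(\tau_1)|\le D$. We sum over the lobes and the zero set in $[\tau_1,\tau_2]$, and use (13) on the two remaining intervals. The result is
$$
A\int_{t_1}^{t_2}k\,dt\le S(t_2)-S(t_1)-(1-A\mu)\big(S(\tau_2)-S(\tau_1)\big)\le2D. \qquad∎
$$

### 4.2 Barriers for the supercapacitor voltage

We now return to a finite $C_{sc}$. Assume $m>0$ and
$$
\delta:=\frac{2\Delta}{C_{sc}\,\alpha}\le\frac\alpha3 , \tag{14}
$$
and put $D:=(1+\delta/\alpha)\Delta$. We call $q\ge0$ a *barrier* if there is $I>0$ such that, with $\ell_0:=G_{sc}(q+2\delta)$,
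$$
LI^2\ge2D\,\psi_{\alpha-\delta,\beta+\delta}(y)\quad\text{whenever }|y-q-\delta-R\ell_0|\le3RI, \tag{15}
$$
$$
P-Gb^2>\max\{\ell_0(\beta+2\delta),\;\ell_0^2/g+\tfrac13RI^2\}. \tag{16}
$$

**Lemma 4.** If $q$ is a barrier, then along a limit solution $e$ never passes from $q+2\delta$ down to $q$. Moreover, for an $m$-regulated solution, $\liminf x_5$ is not a barrier.

**Proof.** Let $e_0:=q+\delta$, and suppose that $|e-e_0|\le\delta$ on $[t_1,t_2]$. Define
$$
\hat w:=w-(e-e_0),\qquad \hat W:=W+\tfrac12C_{sc}(e-e_0)^2 .
$$
By (4),
$$
L\frac{di}{dt}=e_0-Ri-\hat w,\qquad \frac{d\hat W}{dt}=\hat wi+p,
$$
where $p:=P-Gx_2^2-G_{sc}e(e-e_0)\ge P-Gb^2-\ell_0\delta$. Also $\hat w\in[\alpha-\delta,\beta+\delta]$ and $\operatorname{osc}\hat W\le\Delta+\frac12C_{sc}\delta^2=D$.

Note that $\ell_0^2/g=(e_0+\delta)\ell_0+R\ell_0^2$. Hence (15) and (16) imply (6) and (7) with $\ell=\ell_0+\theta$, for a small $\theta>0$ that does not depend on the interval. By (14), $D/(\alpha-\delta)\le2\Delta/\alpha=C_{sc}\delta$. Lemma 3 now gives
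$$
C_{sc}\big(e(t_1)-e(t_2)\big)=\int_{t_1}^{t_2}(i+G_{sc}e)\,dt\le2C_{sc}\delta-\theta(t_2-t_1).
$$
So $e$ cannot cross $[q,q+2\delta]$ downwards, and it cannot stay in this interval for longer than $4C_{sc}\delta/\theta$.

Suppose now that $q=\liminf x_5$ is a barrier. Choosing $t_n\to\infty$ with $x_5(t_n)\to q$, we obtain a limit solution with $e\ge q$ and $e(0)=q$. Since the stay in $[q,q+2\delta]$ is bounded, $e>q+2\delta$ at some negative time. This forces a downward crossing, which is a contradiction. ∎

### 4.3 A family of dissipating cycles

Choose $A<y_1<y_2<B$, with $A>0$. Let $y$ be the periodic solution of $L\dot y=R(z-y)$ in which $z=B$ while $y$ rises from $y_1$ to $y_2$, and $z=A$ while it falls back. If $T$ is its period, then for continuous $F$,
$$
\int_0^TF(y(t))\,dt=\frac LR\int_{y_1}^{y_2}\frac{F(y)}{y\,\psi_{A,B}(y)}\,dy. \tag{17}
$$
Define $\bar y:=\langle y\rangle$, $\;k:=(\bar y-y)/R$, $\;Q:=\int_0^Tk^-dt$ and $d:=Q/C_{sc}$.

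**Lemma 5.** Assume (2), $\;u_mb\le A-d$, $\;B+d\le u_Ma$, and
$$
N:=\int_0^Tyk^-dt+dQ+g\bar y^2T\le\Big(1-\frac{GT}{2C_1}\Big)\Delta. \tag{18}
$$
Then $m$ is achievable whenever
$$
P_-(m)\le P\le Ga^2+g\bar y^2+R\langle k^2\rangle. \tag{19}
$$

**Proof.** Let $\tilde e$ be the periodic solution of $C_{sc}\dot{\tilde e}=-k-G_{sc}\tilde e$. It has zero mean, so it vanishes in every period. Integrating from its last zero, and using $\int_0^Tk^+dt=\int_0^Tk^-dt=Q$, we get $|\tilde e|\le d$.

For $s\in[0,1]$ put
$$
i:=sk-g\bar y,\qquad e:=\frac{\bar y}{1+RG_{sc}}+s\tilde e,\qquad w:=(1-s)\bar y+s(z+\tilde e).
$$
Since $L\dot k=y-z$, these signals satisfy the first and third equations of (4). Moreover $w\in[u_mb,u_Ma]$ and $\langle w\rangle=\bar y$.

To see that $e>0$, note that $e-Ri=(1-s)\bar y+s(y+\tilde e)>0$. At a minimum of $e$ we have $i=-G_{sc}e$, so this quantity equals $(1+RG_{sc})e$ there.

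As in (5),
$$
P_s:=-\langle wi\rangle=R\langle i^2\rangle+G_{sc}\langle e^2\rangle\ge g\bar y^2+s^2R\langle k^2\rangle .
$$
We have $\int_0^T(y-z)k^-dt=L\int_0^T\dot k\,k^-dt=0$, and $\bar y<y$ where $k<0$. Hence
$$
\int_0^T(wi)^-dt\le\int_0^Twk^-dt+g\bar y^2T\le N .
$$

Let $\omega$ be the periodic solution of $\dot\omega=wi+P_s-(2G/C_1)\omega$. It has zero mean, which implies $\langle\omega^+\rangle\le\frac14\operatorname{osc}\omega$. Therefore
$$
\operatorname{osc}\omega\le\int_0^T(\dot\omega)^-dt\le N+\frac{GT}{2C_1}\operatorname{osc}\omega ,
$$
and (18) gives $\operatorname{osc}\omega\le\Delta$.

Define $x_2\in[a,b]$ by $\frac12C_1x_2^2=\frac12C_1a^2+\omega-\min\omega$. The second equation of (4) then holds if $P=P_s+G\langle x_2^2\rangle$. This expression is continuous in $s$. It equals $Ga^2+g\bar y^2$ at $s=0$, and at $s=1$ it is at least the right side of (19).

If $P\ge Ga^2+g\bar y^2$, we can therefore choose $s$ to match $P$. Setting $x_3=I_L$, $x_4=x_4^\star$, $u_1=w/x_2$ and $u_2=V_o/x_2$ gives an $m$-regulated periodic solution of (1) with admissible inputs. Smaller values of $P$ in (19) are covered by the equilibria (3). In both cases Lemma 2 completes the proof. ∎

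## 5 Regulation Limits for the Overall System

Let $\psi:=\psi_{u_m,u_M}$ and $\rho_0:=\rho(u_m,u_M)$, and define
$$
\Pi(m):=GV^2+\max_{u_m\le\eta\le u_M}\big\{G_{sc}V^2\eta^2+Km\,\psi(\eta)\big\}.
$$
Here $\eta V$ represents the supercapacitor voltage. The two terms in braces are its leakage loss and the loss due to the alternating current.

**Proposition 1.** Consider (1) under Assumption 1, with $0<m<V$.

**P1** *(Bound for all controllers.)* If (14) holds and an $m$-regulated solution exists, then
$$
P_-(m)\le P\le Gb^2+g\big(\beta+2(1+RG_{sc})\delta\big)^2+Km\Big(1+\frac\delta\alpha\Big)\rho(\alpha-\delta,\beta+\delta). \tag{20}
$$

**P2** *(Arbitrarily small error.)* Suppose that $u_mV<V_o<u_MV$. Then $m^\star=0$ if and only if $P_-(0)\le P\le P_+(0)$, that is, if and only if some equilibrium meets both set points.

**P3** *(Small error and leakage.)* Put $\lambda:=\sqrt m+G+G_{sc}$ and $\sigma:=\lambda(m+G_{sc})$, in fixed units. There are $c,\lambda_0>0$, depending only on $L,R,C_1,C_{sc},V,u_m,u_M$, such that the following hold for $\lambda\le\lambda_0$.

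- If $P>\Pi(m)+c\sigma$, no solution is $m$-regulated.
- If (2) holds and $P_-(m)\le P\le\Pi(m)-c\sigma$, then $m$ is achievable.

**P4** *(Optimal error and storage voltage.)* Suppose that $u_mV<x_4^\star<u_MV$. Let $I_L\to0^-$ and $(G+G_{sc})/|I_L|\to0$, with all other data fixed. Then
$$
m^\star=(1+o(1))\,\frac{3L_1}{4R_1C_1x_2^\star}\,\frac{\sqrt{u_M}+\sqrt{u_m}}{\sqrt{u_M}-\sqrt{u_m}}\;P. \tag{21}
$$
If also $m/m^\star\to1$, then $\liminf_{t\to\infty}x_5$ and $\limsup_{t\to\infty}x_5$ both tend to $\sqrt{u_mu_M}\,x_2^\star$, uniformly over all $m$-regulated solutions.

**Proof.** *P1.* The first inequality is in Lemma 1. For the second, take $q=\liminf x_5$ and $LI^2=2D\rho(\alpha-\delta,\beta+\delta)$. Then (15) holds, so (16) fails by Lemma 4. Lemma 1 gives $\ell_0\le g\hat\beta$, where $\hat\beta:=\beta+2(1+RG_{sc})\delta$. Hence both $\ell_0(\beta+2\delta)$ and $\ell_0^2/g$ are at most $g\hat\beta^2$. Since $2R\Delta/(3L)=Km$, we obtain (20).

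*P2.* As $m\to0$, condition (14) eventually holds and the two sides of (20) tend to $P_-(0)$ and $P_+(0)$. This proves necessity. Sufficiency follows from (3) with $m=0$ and Lemma 2.

*P3, impossibility.* For small $\lambda$, condition (14) holds and $\delta=O(m)$. The function $\psi_{A,B}(y)$ is homogeneous of degree zero in $(A,B,y)$, and it is Lipschitz in these variables for $(A,B)$ near $(u_mV,u_MV)$.

Let $q=\eta V\in[0,\beta]$, and take $LI^2=2D(\psi(\eta)+c_0\lambda)$. As long as $c_0\lambda\le1$, we have $I=O(\sqrt m)$ with a constant independent of $c_0$. The values of $y$ in (15) are then $\eta V+O(\lambda)$, so (15) holds for a large fixed $c_0$ and all small $\lambda$. Furthermore,
$$
Gb^2=GV^2+O(\sigma),\qquad \ell_0(\beta+2\delta)\le G_{sc}V^2u_M^2+O(\sigma),
$$
$$
\ell_0^2/g=G_{sc}V^2\eta^2+O(\sigma),\qquad \tfrac13RI^2=Km\psi(\eta)+O(\sigma).
$$
Thus there is a constant $c_1$ such that $q$ is a barrier whenever
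$$
P>GV^2+\max\{G_{sc}V^2u_M^2,\;G_{sc}V^2\eta^2+Km\psi(\eta)\}+c_1\sigma. \tag{22}
$$
Since $0\le\eta\le u_M+O(m)$, the right side is at most $\Pi(m)+O(\sigma)$. If $P>\Pi(m)+c\sigma$ with $c$ large, every point of $[0,\beta]$ is therefore a barrier. By Lemmata 1 and 4, no solution is $m$-regulated.

*P3, achievability.* Let $\eta$ be a maximizer in $\Pi(m)$, put $\psi_*:=\psi(\eta)$, and let $c_2$ be a large constant chosen below. We have $P_+(m)\ge GV^2+G_{sc}V^2\eta^2-O(\sigma)$. If $m\psi_*\le c_2\sigma$, the equilibria (3) and Lemma 2 therefore suffice.

Otherwise, $\varepsilon:=\sigma/(m\psi_*)$ satisfies $\lambda\le\lambda/\psi_*\le\varepsilon<1/c_2$. We apply Lemma 5 with
$$
A=u_mb+\lambda,\quad B=u_Ma-\lambda,\quad y_{1,2}=\eta V\mp RI,\quad LI^2=2\Delta\psi_*(1-c_2\varepsilon).
$$
Until $c_2$ is fixed, all implied constants are independent of it. Since $RI=O(\lambda)$, on $[y_1,y_2]$ we have $y=\eta V+O(\lambda)$ and $\psi_{A,B}(y)=\psi_*(1+O(\varepsilon))$. For large $c_2$ the latter is positive, so $A<y_1<y_2<B$.

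The density in (17) is thus constant up to a factor $1+O(\varepsilon)$. It follows that $\bar y=\eta V+O(\varepsilon I)$, and that
$$
\langle k^2\rangle=\frac{I^2}3(1+O(\varepsilon)),\qquad \int_0^Tyk^-dt=\frac{LI^2}{2\psi_*}(1+O(\varepsilon)),\qquad Q=O(m),\qquad T=O(\lambda/\psi_*).
$$
In particular $d=O(m)$, so $d\le\lambda$ for small $\lambda$. Each of $dQ$, $g\bar y^2T$ and $GT\Delta$ is $O(\varepsilon\Delta)$. Therefore
$$
N+\frac{GT}{2C_1}\Delta\le\Delta\big(1-c_2\varepsilon+O(\varepsilon)\big),
$$
and we fix $c_2$ so large that (18) holds. Since $m\psi_*\varepsilon=\sigma$, the right side of (19) is $\Pi(m)+O(\sigma)$, as required.

*P4.* Here $P\to0^+$, and $G$, $G_{sc}$ and $P_-(m)$ are $o(P)$. For fixed $\tau>0$ and $m=\tau P/(K\rho_0)$, condition (2) eventually holds and $\Pi(m)\pm c\sigma=\tau P(1+o(1))$. By P3, this $m$ is eventually achievable if $\tau>1$ and not achievable if $\tau<1$. Achievability is monotone in $m$, so (21) follows.

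Now let $m/m^\star\to1$, so that $P/(Km)\to\rho_0$. Put $e^\star:=\sqrt{u_mu_M}\,V$ and fix $0<\theta<u_MV-e^\star$. The only maximizer of $\psi$ is $\sqrt{u_mu_M}$. By (22), eventually every $q\in[0,\beta]$ with $|q-e^\star|\ge\theta$ is a barrier. Lemmata 1 and 4 then give $|\liminf x_5-e^\star|<\theta$ for every $m$-regulated solution.

Suppose that one of them has $\limsup x_5\ge e^\star+\theta+2\delta$, and take a limit solution with $e(0)=\limsup x_5$. This solution is itself $m$-regulated, so $e$ later falls below the barrier $e^\star+\theta$. That contradicts Lemma 4. Since $\theta$ is arbitrary and $\delta\to0$, the proof is complete. ∎

**Remark 3.** We have $\Pi(m)-GV^2\ge\max\{G_{sc}V^2u_M^2,\,K\rho_0m\}$. The gap in P3 is therefore a relative error $O(\lambda)$ in the power absorbed beyond the link leakage. By P4, the constant $K$ in (20) cannot be reduced. In the regime of P4 we also have $P/P_+(m^\star)\to\infty$, so oscillations outperform equilibria by an unbounded factor.

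**Remark 4.** The ultimate bound in [1, Proposition 1] is derived on the premise that the duty cycles generated by the controller stay in $[u_m,u_M]$. By P2, outside the interval $[P_-(0),P_+(0)]$ no controller can satisfy this premise for all time and also make the error arbitrarily small. This does not conflict with regulation over horizons that are short compared with the charging time of the supercapacitor.

## 6 Numerical Results

The figures in this section are evaluations of the formulas above. We use the simulation data of [1]:

| Parameter | Value | Parameter | Value |
|---|---|---|---|
| $L_1$ | 10 mH | $C_{sc}$ | 62.5 F |
| $R_1$ | 113.2 mΩ | $G$ | 50 µS |
| $R_2$ | 100 mΩ | $G_{sc}$ | 200 µS |
| $C_1$ | 8.8 mF | $(x_2^\star,x_4^\star)$ | (100 V, 60 V) |

The duty-cycle limits are not specified in [1]. We take $u_m=0.1$ and $u_M=0.9$, so that $\rho_0=1/2$.

By P2, an arbitrarily small error requires $P$ to lie between about 0.52 W and 2.12 W. This is a charging current between about 9 mA and 35 mA. Above this range, each volt of error lets an equilibrium absorb about 0.04 W more. The corresponding coefficient for oscillations is $K\rho_0\approx6.64$ W/V.

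For $I_L=-1$ A we have $P=59.9$ W. At $m=8$ V the right side of (20) is about 59.15 W, so this error is impossible. At $m=11$ V we apply Lemma 5 with $(A,y_1,y_2,B)=(11.12,\,28.5,\,37.5,\,80.08)$ V. Formula (17) gives
$$
T\approx53.8\ \text{ms},\qquad \bar y\approx32.83\ \text{V},\qquad d<0.01\ \text{V},\qquad N<19.3\ \text{J}.
$$
The right side of (18) exceeds 19.35 J, and the right side of (19) is about 60.5 W. Hence
$$
8\ \text{V}\le m^\star\le11\ \text{V},
$$
whereas every equilibrium with $x_4=x_4^\star$ has a link error above 431 V. The peak inductor current on this cycle is about 41 A.

For $I_L=-5$ A, one of the values simulated in [1], we have $P=297.5$ W. At $m=33$ V the right side of (20) is about 288.7 W. No controller can therefore sustain this load with an ultimate link error of 33 V or less.

## 7 Concluding Remarks and Future Research

Under sustained charging, the link-voltage error limits the power that the converter can dissipate. We have bounded this power for all controllers, and matched the bound when the error and the leakage are small. When the leakage is negligible, the optimal error is asymptotically linear in the power. Attaining it requires holding the supercapacitor near the geometric mean of $u_mx_2^\star$ and $u_Mx_2^\star$, rather than full.

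The exact value of $m^\star$ at large power remains open; there we have only the bound (20) and the sufficient conditions of Lemma 5. Current and thermal ratings leave (20) valid but would restrict the cycles. Other natural extensions are controllers that do not know $I_L$, and interconnections in which several storage ports share one link.

## References

[1] F. Morales, R. Cisneros, R. Ortega and A. Sanchez-Squella. Nonlinear voltage regulation of an auxiliary energy storage of a multiport interconnection. arXiv:2403.19901, 2024.

[2] J. Jiang and J. Holtz. An efficient braking method for controlled AC drives with a diode rectifier front end. *IEEE Transactions on Industry Applications*, 37(5), 2001.

[3] S. Bittanti, G. Fronza and G. Guardabassi. Periodic control: a frequency domain approach. *IEEE Transactions on Automatic Control*, 18(1), 1973.

[4] A. van der Schaft and D. Jeltsema. Limits to energy conversion. arXiv:2006.15953, 2020.

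[5] G. Pan, K. Worthmann, M. Schaller and T. Faulwasser. Optimal energy conversion – a port-Hamiltonian approach. arXiv:2610.21790, 2026.

[6] C. H. Ligeikis and J. T. Scruggs. On the feasibility of self-powered linear feedback control. arXiv:2212.05676, 2022.

[7] L. Hörmander. A new proof and a generalization of an inequality of Bohr. *Mathematica Scandinavica*, 2, 1954.

[8] A. A. Ligun. Inequalities for upper bounds of functionals. *Analysis Mathematica*, 2, 1976.

[9] S. R. Sanders and G. C. Verghese. Lyapunov-based control for switched power converters. *IEEE Transactions on Power Electronics*, 7(1), 1992.

[10] R. Cisneros, M. Pirro, G. Bergna, R. Ortega, G. Ippoliti and M. Molinas. Global tracking passivity-based PI control of bilinear systems: application to the interleaved boost and modular multilevel converters. *Control Engineering Practice*, 43, 2015.

[11] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
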